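# Nearly Quadratic Query Complexity is Necessary Below the Memory of Cutting Planes in Deterministic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of first-order queries that a deterministic algorithm with limited memory needs to minimize a $1$-Lipschitz convex function over the unit ball of $\mathbb R^d$. For every accuracy $e^{-d}\le\epsilon\le d^{-4}$, we prove that an algorithm with at most $c\,d^2\log(1/\epsilon)$ bits of memory needs $\Omega(d^2\log(1/\epsilon)/\log^3 d)$ queries, where $c>0$ is a universal constant. For $d^{2-\delta}$ bits and inverse-polynomial accuracy, Blanchard, Zhang and Jaillet proved a lower bound of $\tilde\Omega(d^{1+\delta/3})$ queries, which Menart, Nikolov and Shamir raised to $\tilde\Omega(\min\{d^{8/5},d^{4/3+2\delta/3}\})$. We obtain $\tilde\Omega(d^2)$ for every $\delta\in[0,1]$. The memory threshold is optimal up to the value of $c$, since Vaidya's method makes $O(d\log(1/\epsilon))$ queries with $O(d^2\log(1/\epsilon))$ bits. Reducing its memory by a large enough constant factor therefore costs a factor of nearly $d$ in queries.

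## 1 Introduction

In first-order convex optimization, an algorithm seeks an $\epsilon$-minimizer of an unknown $1$-Lipschitz convex function $f$ on the unit ball $B_d\subset\mathbb R^d$. It learns about $f$ through an oracle that returns the value and a subgradient at any point of its choice. When $\epsilon$ is well below $1/\sqrt d$, the optimal number of queries is $\Theta(d\log(1/\epsilon))$ [14]. Cutting-plane methods attain this rate, and Vaidya's method [17] can do so with $O(d^2\log(1/\epsilon))$ bits of memory [3]. Gradient descent stores only $O(d\log(1/\epsilon))$ bits, but makes $O(1/\epsilon^2)$ queries.

Woodworth and Srebro [18] asked what is possible between these two extremes. Marsden, Sharan, Sidford and Valiant [10] showed that the optimal query complexity requires superlinear memory. Blanchard, Zhang and Jaillet [2] showed that, for deterministic algorithms, it requires nearly quadratic memory: at accuracy $d^{-4}$, an algorithm with $d^{2-\delta}$ bits needs $\tilde\Omega(d^{1+\delta/3})$ queries. Menart, Nikolov and Shamir [11] then proved a bound of $\tilde\Omega(\min\{d^{8/5},d^{8/3}/M^{2/3}\})$ queries for $M=O(d^2/\log d)$ bits, at accuracy of order $d^{-6.5}$. Their bound exhibits a jump from $d$ to $d^{4/3}$ queries near quadratic memory. It leaves open how large the jump is and where exactly it occurs.

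**Question.** How many queries does a deterministic algorithm need once it has less memory than cutting-plane methods? Is a constant-factor reduction in memory already costly?

We show that a constant-factor reduction already forces nearly $d^2$ queries.

**Theorem 1.** *There are universal constants $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$ and $e^{-d}\le\epsilon\le d^{-4}$. Consider a deterministic first-order algorithm that finds an $\epsilon$-minimizer of every $1$-Lipschitz convex function on $B_d$. If it uses at most $c\,d^2\log(1/\epsilon)$ bits of memory, then in the worst case it makes at least*
$$c\,\frac{d^2\log(1/\epsilon)}{\log^3 d}$$
*queries.*

At the accuracy $\epsilon=d^{-4}$ of [2, Theorem 1], this gives $\Omega(d^2/\log^2d)$ queries for every memory size up to $4c\,d^2\log d$. The hard functions are maxima of finitely many affine functions. The oracle is a fixed function of the query, and returns exact values and subgradients. Table 1 compares the bounds.

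| Reference | Algorithms | Queries needed with $d^{2-\delta}$ bits |
|---|---|---|
| Marsden et al. [10] | randomized | $d^{4\delta/3}$ |
| Chen and Peng [5] | randomized | $d^{1+\delta/6-o(1)}$ |
| Menart, Nikolov and Shamir [11] | randomized | $d^{1+\delta/2}$ |
| Blanchard, Zhang and Jaillet [2] | deterministic | $d^{1+\delta/3}$ |
| Menart, Nikolov and Shamir [11] | deterministic | $\min\{d^{8/5},d^{4/3+2\delta/3}\}$ |
| **Theorem 1** | deterministic | $d^2$ |

*Table 1: Lower bounds for convex optimization, up to logarithmic factors. The accuracy is inverse-polynomial in $d$, except in [5], where it is quasi-polynomially small.*

Subgradients are separating hyperplanes, so the bound carries over to the feasibility problem.

**Corollary 2.** *The conclusion of Theorem 1 also holds for deterministic algorithms that solve the feasibility problem over $B_d$ with accuracy $\epsilon$.*

Our argument does not apply to randomized algorithms. We also do not know whether $d^2$ is the true order of the query complexity below the memory threshold.

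### 1.1 Literature review

The lower bounds of [2, 5, 10, 11] combine two terms. A *barrier*, introduced in [10], confines useful queries to the neighborhood of a random subspace that is too large to memorize. A *Nemirovski function* [13] hides a sequence of directions that must be discovered in order. Each proof then reduces optimization to a game about the random subspace. In the game of Chen and Peng [5], the player must find a vector of the subspace that correlates with a fresh random direction. The sharp correlation threshold for that game was obtained in [11]. The randomized bound of [11] also uses a version of the wall function of Bubeck, Jiang, Lee, Li and Sidford [4].

Separation oracles give an adversary more freedom than first-order oracles. For the feasibility problem with polynomially less than quadratic memory, Blanchard [1] proved lower bounds polynomial in $1/\epsilon$. Yu and Blanchard [19] proved bounds exponential in a power of $d$ when $\epsilon\le e^{-d}$. These results do not transfer to convex optimization.

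On the algorithmic side, the recursive cutting-plane methods of [3] use $O(\frac{d^2}{p}\log\frac1\epsilon)$ bits and $O((C\frac dp\log\frac1\epsilon)^p)$ queries, for any integer $1\le p\le d$. The same paper adds a factor $\log(1/\epsilon)$ to the lower bounds of [2, 10].

Our last step is close to the cell-probe lower bound of Clifford, Grønlund and Larsen [6] for matrix–vector multiplication over finite fields. The underlying principle is that a small set of cells cannot answer many different queries. It comes from the richness and cell-sampling methods [8, 12, 16].

**Comparison with [2] and [11].** We keep the barrier and the reduction to a game from [10]. We take from [2] the adaptive construction by periods and the use of discretization. The correlation requirement in our game comes from [5], and games with hints appear in [2, 11].

Three elements differ from these works. First, tilted tangent planes of a paraboloid replace the Nemirovski function, which makes room for $\tilde\Omega(d)$ periods. Second, [2, 11] choose each new direction orthogonal to a subspace associated with the algorithm. We sample the directions independently of the algorithm and correct them after each query. Third, [2, 11] limit the total information that the adaptive pieces carry about the barrier. We allow this total to be large, and bound only the number of past pieces and queries that affect one period.

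### 1.2 Outline of paper

Section 2 defines the model and describes the ideas. Section 3 constructs the hard functions, reduces their analysis to a Matrix–Vector Game with a Table, and proves Theorem 1. Section 4 proves Corollary 2. Appendix A contains two standard concentration bounds.

## 2 Formal setup and overview of techniques

We use the model of [10, 18], in which memory is restricted only between queries.

**Definition 3 ($M$-bit deterministic algorithm).** Such an algorithm consists of arbitrary maps $\psi_{\mathrm{query},t}$ and $\psi_{\mathrm{update},t}$ for $t\ge1$. Its state $\sigma_t\in\{0,1\}^M$ starts at $\sigma_0=0^M$. At step $t$ it queries $x_t=\psi_{\mathrm{query},t}(\sigma_{t-1})\in B_d$, receives a response $r_t$, and moves to $\sigma_t=\psi_{\mathrm{update},t}(\sigma_{t-1},x_t,r_t)$.

**Convex optimization.** The response to $x$ is $f(x)$ together with a subgradient of $f$ at $x$. An algorithm has accuracy $\epsilon$ with $T$ queries if, for every $1$-Lipschitz convex $f$ and every such oracle, one of its first $T$ queries satisfies $f(x)\le\min_{B_d}f+\epsilon$. This covers algorithms that stop and output their last query.

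**Feasibility problem.** An unknown convex set $Q\subseteq B_d$ contains a ball of radius $\epsilon$. The oracle either reports that $x\in Q$, or returns $g$ with $\langle g,x-x'\rangle>0$ for all $x'\in Q$. The algorithm must query a point of $Q$.

Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $P_U$ is the orthogonal projection onto a subspace $U$.

### 2.1 Overview of proof techniques and innovations

Write $x=(y,z)$ with $y,z\in\mathbb R^{d/2}$, and let $A$ be a Gaussian matrix. The barrier penalizes $\|z-Ay\|_\infty$, and the rest of the function depends only on $y$. A useful query therefore contains an accurate matrix–vector product. Time is divided into periods of $m\approx d/\log d$ queries, and each period has a fresh random unit vector $v$.

**Tilted tangent planes.** A random unit vector has correlation at most $\alpha\approx\sqrt{\log d/d}$ with each of polynomially many fixed vectors. To stay below past answers, a new piece of a Nemirovski function must therefore be lowered by about $\alpha$.

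We instead let the answers follow a paraboloid. At a query $u_t$, we add the tangent plane, tilted by $v$ around the point of tangency. At an earlier query $u_t+\Delta$, this plane exceeds the paraboloid by
$$\langle v,\Delta\rangle-\tfrac12\|\Delta\|^2 .$$
If $\langle v,\Delta\rangle\le\alpha\|\Delta\|$, the excess is at most $\alpha^2/2$. Each period then lowers the answers by about $\alpha^2$, so about $d/\log d$ periods fit. The paraboloid is nearly flat along the directions of past periods. As a result, all the planes are low at a negative multiple of the sum of the directions.

**Correcting the tilt.** The inequality $\langle v,\Delta\rangle\le\alpha\|\Delta\|$ can fail once the algorithm has seen $v$. With nearly quadratic memory, it can store $A$ on a large subspace and immediately make useful queries that correlate with $v$.

We respond by changing the tilt. Whenever the new plane would be too high at an earlier query, we subtract $\Delta/2$ from the tilt. As in the perceptron algorithm [15] and matching pursuit [9], a potential argument bounds the number of corrections. The construction fails only if the corrections remove half of the component along $v$. In that case, their sum is a combination of useful queries that has large correlation with $v$.

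**A Matrix–Vector Game with a Table.** The planes depend on the queries, so the algorithm may use the oracle as external storage. We account for this by treating the whole past as a table that can depend arbitrarily on $A$. One period can be replayed from the memory state and $3m$ cells of this table. The addresses of these cells take only a small constant times $d$ bits.

If failure were likely, one set of cells would thus produce matrix–vector products for an $e^{-c'd}$ fraction of all $v$, with $c'$ small. Those products would reveal $\Omega(d^2\log(1/\epsilon))$ bits about $A$, which is more than the memory and the cells contain.

**Dependence on the accuracy.** In the spirit of [3, 14], we repeat the construction at about $\log(1/\epsilon)/\log d$ successively smaller scales, called phases.

## 3 Memory-constrained convex optimization

Throughout this section, $e^{-d}\le\epsilon\le d^{-4}$ and $d$ exceeds a sufficiently large universal constant. Let $n=\lfloor d/2\rfloor$ and write $x=(y,z)\in\mathbb R^n\times\mathbb R^n$. When $d$ is odd, our functions ignore the last coordinate, and we omit it from the notation.

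### 3.1 Definition of the difficult class of optimization problems

**Parameters.** There are $K$ phases. Each has $N$ periods of $m$ queries, where
$$m=\Big\lfloor\frac{n}{2^{15}\log d}\Big\rfloor,\qquad N=\Big\lfloor\frac m{1024}\Big\rfloor,\qquad K=1+\Big\lfloor\frac{\log(1/\epsilon)}{40\log d}\Big\rfloor .$$
The total number of queries is
$$T=KNm=\Omega\Big(\frac{d^2\log(1/\epsilon)}{\log^3d}\Big).\tag{1}$$
Set $\gamma=1/m^2$, $b=1/16$, $\beta=1/512$ and $\xi=\epsilon^{1/10}$. Phases are numbered $0,\dots,K-1$. For $0\le k\le K$, define a length scale, a value scale and an offset by
$$\rho_k=d^{-k-1/2},\qquad \lambda_k=1024\,\epsilon\,d^{4(K-1-k)},\qquad \mu_k=-3\beta\sum_{j<k}\lambda_j .$$
These parameters satisfy
$$K\le d,\qquad 2n+2T+1\le d^3,\qquad 2Nm\gamma\le\beta,\qquad \lambda_0d^{K+2}\le\xi .\tag{2}$$
For the last inequality, note that $d^{5(K-1)}\le\epsilon^{-1/8}$ and $d^3\le\epsilon^{-3/4}$, so that
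$$\lambda_0d^{K+2}=1024\,\epsilon\,d^{5(K-1)+3}\le1024\,\epsilon^{1/8}\le\xi .$$
In particular, $\lambda_0\le d^{-3}$. Summing a geometric series also gives
$$\mu_K\ge\mu_k-4\beta\lambda_k\qquad(0\le k<K).\tag{3}$$

**Rounding.** Let $\mathbb G=\epsilon^2\mathbb Z\cap[-1,1]$. For $a\in\mathbb R$, obtain $[a]\in\mathbb G$ by clipping $a$ to $[-1,1]$ and rounding toward zero. Vectors are rounded coordinatewise. For an affine function $\phi$, obtain $[\phi]$ by rounding its gradient and its constant term.

**Random objects.** The matrix $A\in\mathbb R^{n\times n}$ has independent $\mathcal N(0,1/n)$ entries, and its rows are $a_1,\dots,a_n$. For each phase $k$, let $v_{k,1},\dots,v_{k,N}$ be a uniformly random orthonormal family in $\mathbb R^n$. These $K$ families and $A$ are mutually independent. Define
$$\bar y_0=0,\qquad \bar y_{k+1}=\bar y_k-b\rho_k\sum_{i=1}^Nv_{k,i},\qquad x^\star=(\bar y_K,A\bar y_K).$$
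For $k\le l\le K$,
$$\|\bar y_l-\bar y_k\|\le2b\sqrt N\rho_k\le\rho_k\sqrt d/8 .\tag{4}$$
In particular, $\|\bar y_l\|\le1/8$. If $\|A\|\le3$, then $\|x^\star\|\le1/2$.

**Barrier pieces.** These are the $2n$ affine functions $x\mapsto\pm\frac14(z_j-\langle a_j,y\rangle)-\lambda_0$. Their maximum is
$$W(x)=\tfrac14\|z-Ay\|_\infty-\lambda_0 .$$

**Tangent pieces.** Fix a phase $k$. We drop the index $k$ when it is clear. The steps of the phase are $t=1,\dots,Nm$, and step $t$ belongs to period $i(t)=\lceil t/m\rceil$. For the query $x_t$, write
$$\hat x_t=(\hat y_t,\hat z_t)=[x_t],\qquad u_t=(\hat y_t-\bar y_k)/\rho_k .$$
Since $\|\hat y_t\|\le1$, we have
$$\|u_t\|\le2/\rho_k,\qquad \lambda_k\|u_t\|^2\le4d\lambda_0 .\tag{5}$$
Call $t$ *admissible* if
$$\|\hat z_t-A\hat y_t\|_\infty\le100\lambda_0 .\tag{6}$$
We also introduce an index $0$, with $\hat x_0=(\bar y_k,[A\bar y_k])$ and $u_0=0$, and always declare it admissible. It satisfies (6) when $\|A\|\le3$.

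Let $P_i$ be the projection onto $V_i=\{v_1,\dots,v_{i-1}\}^\perp$, and put
$$q_i(u)=\tfrac12\|P_iu\|^2+\tfrac1{2d}\|u\|^2 .$$
Then $q_{i+1}(u)\le q_i(u)\le\|u\|^2$. At step $t$ of period $i$, given a *tilt* $\tau_t\in V_i$, define the affine functions
$$\ell_{k,t}(u)=q_i(u)-q_i(u-u_t)+\langle\tau_t,u-u_t\rangle-2t\gamma,$$
$$\phi_{k,t}(x)=\mu_k+\lambda_k\,\ell_{k,t}\Big(\frac{y-\bar y_k}{\rho_k}\Big).$$
We call $\phi_{k,t}$ a tangent piece. Whatever the tilt, its value at $\hat x_t$ is
$$h_{k,t}:=\mu_k+\lambda_k\big(q_i(u_t)-2t\gamma\big)\ \ge\ \mu_k+\lambda_k\Big(\frac{\|u_t\|^2}{2d}-\beta\Big).\tag{7}$$

---

**Procedure 1: the optimization procedure for an algorithm $alg$**

Sample $A$ and the vectors $v_{k,i}$. Initialize a list $\mathcal L$ with the barrier pieces. Run $alg$ through the phases $k=0,\dots,K-1$ and, within each phase, through the periods $i=1,\dots,N$.

At the start of period $i$, set $\tau\leftarrow v_{k,i}$. At each step $t$ of the period, do the following.

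1. Receive the next query $x_t$ of $alg$.
2. Apply one of three cases.
   - *Far step:* $\|P_iu_t\|>1$. Set $\tau_t=0$ and append $\phi_{k,t}$ to $\mathcal L$.
   - *Blocked step:* $\|P_iu_t\|\le1$ and $t$ is not admissible. Set $\tau_t=0$ and append nothing.
   - *Informative step:* $\|P_iu_t\|\le1$ and $t$ is admissible. While some admissible $s\in\{0,\dots,t-1\}$ satisfies
   $$\big\|\tau-\tfrac12P_i(u_s-u_t)\big\|^2<\|\tau\|^2-(t-s)\gamma,\tag{8}$$
   take the least such $s$ and set $\tau\leftarrow\tau-\frac12P_i(u_s-u_t)$. We call this a *correction* $(s,t)$. When the loop ends, set $\tau_t=\tau$ and append $\phi_{k,t}$ to $\mathcal L$.
3. Let $\phi$ be the first piece of $\mathcal L$ that maximizes $[\phi](x_t)$. Return the value and gradient of $[\phi]$ at $x_t$ to $alg$.

After all $T$ steps, define $F=\max_{\phi\in\mathcal L}[\phi]$.

---

The function $F$ is convex. We equip it with the oracle that applies rule 3 to the final list.

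We say that period $(k,i)$ is *broken* if it contains an informative step $t$ with $\langle\tau_t,v_{k,i}\rangle<1/2$. The run up to the end of period $(k,i)$ depends only on $A$ and on the vectors up to $v_{k,i}$ in lexicographic order. Only finitely many queries and responses can occur, so no measurability assumption on $alg$ is needed.

### 3.2 Properties and validity of the optimization procedure

We first bound the number of corrections. This also shows that the loop terminates.

**Lemma 4.** *Consider period $i$ of any phase, and let $t_0=(i-1)m$.*

1. *Throughout the period, $\tau\in V_i$ and $\|\tau\|\le1$.*
2. *The period contains at most $m^2$ corrections. They involve at most $2m$ distinct indices $s\le t_0$.*
3. *If $t$ is informative and $s<t$ is admissible, then*
$$\langle\tau_t,u_s-u_t\rangle\le\tfrac14\|P_i(u_s-u_t)\|^2+(t-s)\gamma .\tag{9}$$

**Proof.** Initially $\tau$ is a unit vector of $V_i$. A correction $(s,t)$ keeps $\tau$ in $V_i$ and decreases $\|\tau\|^2$ by more than $(t-s)/m^2$. This proves the first claim. It also shows that the sum of $t-s$ over the corrections of the period is at most $m^2$, so there are at most $m^2$ corrections.

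If $j$ distinct indices $s\le t_0$ occur, this sum is at least $1+2+\dots+j$. Hence $j\le2m$.

When the loop ends, (8) fails for every admissible $s<t$. Expanding the square and using $\tau_t\in V_i$ gives (9). ∎

The first claim implies $\langle\tau_t,w\rangle-q_i(w)\le\|P_iw\|-\frac12\|P_iw\|^2\le\frac12$ for every $w$. Therefore
$$\ell_{k,t}(u)\le q_{i(t)}(u)+\tfrac12\qquad\text{for all }u.\tag{10}$$

Next we control the effect of rounding. Put $\zeta=3\sqrt d\,\epsilon^2$. Since $\epsilon\le d^{-4}$, we have $2\zeta<\gamma\epsilon$.

**Lemma 5.** *Suppose that $\|A\|\le3$. Then $F$ is $1$-Lipschitz. Moreover, for every $\phi\in\mathcal L$ and $x\in B_d$,*
$$|[\phi](x)-\phi(x)|\le\zeta\qquad\text{and}\qquad|[\phi](x)-\phi([x])|\le\zeta .$$

**Proof.** We claim that every piece satisfies $\|\nabla\phi\|\le1$ and $|\phi(0)|\le1$. For barrier pieces, this follows from $\|a_j\|\le3$. For tangent pieces, (5) gives
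$$\|\nabla\phi_{k,t}\|=\frac{\lambda_k}{\rho_k}\Big\|P_iu_t+\frac{u_t}d+\tau_t\Big\|\le\frac{5\lambda_k}{\rho_k^2}\le5d\lambda_0,\qquad |h_{k,t}|\le5d\lambda_0 .$$
Hence $|\phi_{k,t}(0)|\le10d\lambda_0\le1$, and the claim follows.

Rounding does not increase the norm of a gradient, so $F$ is $1$-Lipschitz. By the claim, rounding changes each coefficient by at most $\epsilon^2$. Thus $|[\phi](x)-\phi(x)|\le(\sqrt d+1)\epsilon^2$. Finally, $|\phi(x)-\phi([x])|\le\sqrt d\,\epsilon^2$. ∎

We now show that later pieces never alter an earlier response.

**Proposition 6.** *Suppose that $\|A\|\le3$. Then every response of Procedure 1 agrees with the oracle of $F$. Each of the $T$ queries $x$ satisfies*
$$F(x)\ge\mu_K+4\epsilon-\zeta .$$

**Proof.** Fix a step $s\ge1$ of phase $k$, and let
$$L=\max\{W(\hat x_s),h_{k,s}\}.$$
If $s$ is not admissible, then $W(\hat x_s)>24\lambda_0$.

When the response at step $s$ is computed, some piece of the list takes the value $L$ at $\hat x_s$. This is clear if $\phi_{k,s}$ was appended. Otherwise the step is blocked, and (5) gives $h_{k,s}\le\lambda_k/2+2\lambda_0<W(\hat x_s)$. A barrier piece then attains $L$.

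We claim that every piece $\phi$ appended after step $s$ satisfies
$$\phi(\hat x_s)\le L-\gamma\lambda_k .\tag{11}$$

*Pieces of the same phase.* Let $\phi=\phi_{k,t}$ with $t>s$. Put $i=i(t)$ and $\Delta=P_i(u_s-u_t)$. If the pair $(s,t)$ satisfies (9), then
$$\ell_{k,t}(u_s)\le q_i(u_s)-\tfrac12\|\Delta\|^2+\tfrac14\|\Delta\|^2+(t-s)\gamma-2t\gamma\le q_{i(s)}(u_s)-2s\gamma-\gamma .$$
Hence $\phi(\hat x_s)\le h_{k,s}-\gamma\lambda_k$.

Suppose instead that (9) fails. Then $\tau_t\ne0$, so $t$ is informative. By Lemma 4, $s$ is not admissible. Moreover, $\frac14\|\Delta\|^2<\langle\tau_t,\Delta\rangle\le\|\Delta\|$. Thus $\|\Delta\|<4$ and $\|P_iu_s\|\le5$. By (10) and (5),
$$\phi(\hat x_s)\le\lambda_k\big(\tfrac{25}2+\tfrac12\big)+2\lambda_0\le15\lambda_0\le W(\hat x_s)-9\lambda_0 .$$
So (11) holds in both cases.

*Pieces of a later phase.* Let $\phi=\phi_{l,t}$ with $l>k$. By (4),
$$\|\hat y_s-\bar y_l\|^2\le2\rho_k^2(\|u_s\|^2+d).$$
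We also have $\mu_l\le\mu_k-3\beta\lambda_k$ and $\lambda_l\rho_k^2/\rho_l^2\le\lambda_k/d^2$. Therefore (10) gives
$$\phi(\hat x_s)\le\mu_l+\lambda_l\Big(\frac{\|\hat y_s-\bar y_l\|^2}{\rho_l^2}+\frac12\Big)\le\mu_k+\lambda_k\Big(\frac{2\|u_s\|^2}{d^2}+\frac3d-3\beta\Big).$$
By (7), the right-hand side is at most $h_{k,s}-\beta\lambda_k$ for large $d$. Since $\gamma\le\beta$, this proves (11).

We have $\gamma\lambda_k\ge\gamma\epsilon>2\zeta$. By Lemma 5, the value returned at step $s$ is at least $L-\zeta$, while every later rounded piece is strictly below $L-\zeta$ at $x_s$. Hence the first maximizing piece at $x_s$ never changes.

Finally, (7) gives
$$L\ge\mu_k-\beta\lambda_k=\mu_{k+1}+2\beta\lambda_k\ge\mu_K+4\epsilon .\qquad∎$$

The next proposition shows that $x^\star$ has a smaller value than all the queries, unless a period is broken.

**Proposition 7.** *There is an event $\mathcal E$ of probability at least $1-1/d$ with the following property. If $\mathcal E$ holds, $\|A\|\le3$, and no period is broken, then $F(x^\star)\le\mu_K+\zeta$.*

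**Proof.** Let $\mathcal E$ be the event that, at every step $t$ of every period $(k,i)$,
$$\Big|\Big\langle w,\sum_{j>i}v_{k,j}\Big\rangle\Big|\le\frac{\|w\|}8\qquad\text{for both }w\in\{P_iu_t,\tau_t\}.\tag{12}$$
Condition on $A$ and the vectors up to $v_{k,i}$. Then $w$ is fixed. The sum in (12) has the law of $\sqrt{N-i}\,\theta$, where $\theta$ is uniform on the unit sphere of a subspace of dimension $n-i\ge n/2$. Apply Lemma 12 to the span of the projection of $w$ onto that subspace. It shows that (12) fails for this $w$ with probability at most $\sqrt2\,e^{-n/(512N)}\le d^{-4}$. There are $2T\le d^3$ conditions, so $\mathbb P(\mathcal E)\ge1-1/d$.

Now assume the three hypotheses. Each barrier piece equals $-\lambda_0$ at $x^\star$, and $-\lambda_0\le\mu_K$ by (3). Consider a tangent piece $\phi_{k,t}\in\mathcal L$. Put $i=i(t)$, $p=P_iu_t$, and
$$u^\star=\frac{\bar y_K-\bar y_k}{\rho_k}=-b\sum_{j=1}^Nv_j+e,\qquad e=\frac{\bar y_K-\bar y_{k+1}}{\rho_k}.$$
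By (4),
$$\|e\|\le\frac1{8\sqrt d}\le\frac b8,\qquad \frac{\|u^\star\|^2}{2d}\le\frac{2b^2N}d\le\frac{b^2}4 .$$
Both $p$ and $\tau_t$ are orthogonal to $v_1,\dots,v_{i-1}$. Hence (12) gives
$$\langle w,u^\star\rangle\le-b\langle w,v_i\rangle+\tfrac b4\|w\|\qquad\text{for }w\in\{p,\tau_t\}.\tag{13}$$
In particular, $\langle p,u^\star\rangle\le\frac54b\|p\|$. Since
$$q_i(u^\star)-q_i(u^\star-u_t)\le\langle p,u^\star\rangle-\tfrac12\|p\|^2+\tfrac1{2d}\|u^\star\|^2,$$
we obtain
$$\ell_{k,t}(u^\star)\le\tfrac54b\|p\|-\tfrac12\|p\|^2+\tfrac{b^2}4+\langle\tau_t,u^\star\rangle-\langle\tau_t,u_t\rangle-2t\gamma .$$

If the step is far, then $\tau_t=0$ and $\|p\|>1$. The right-hand side is then at most $-1/4$.

If the step is informative, then $\langle\tau_t,v_i\rangle\ge1/2$, because the period is not broken. So (13) gives $\langle\tau_t,u^\star\rangle\le-b/4$. Inequality (9) with $s=0$ gives $-\langle\tau_t,u_t\rangle\le\frac14\|p\|^2+t\gamma$. Therefore
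$$\ell_{k,t}(u^\star)\le\tfrac54b\|p\|-\tfrac14\|p\|^2+\tfrac{b^2}4-\tfrac b4\le2b^2-\tfrac b4=-4\beta .$$

In both cases, (3) gives $\phi_{k,t}(x^\star)\le\mu_k-4\beta\lambda_k\le\mu_K$. The result follows from Lemma 5. ∎

### 3.3 Reduction from convex optimization to the optimization procedure

The two previous propositions show that a successful algorithm must be likely to break a period.

**Proposition 8.** *Suppose that, when Procedure 1 is run with $alg$, the event "$\|A\|\le3$ and some period is broken" has probability at most $1/2$. Then there are a $1$-Lipschitz convex function $F$, a first-order oracle for $F$, and a point $x^\star$ with $\|x^\star\|\le1/2$, such that each of the first $T$ queries $x$ of $alg$ satisfies*
$$F(x)>F(x^\star)+\epsilon .$$

**Proof.** By Lemma 13, the three hypotheses of Proposition 7 hold together with probability at least $1/2-1/d-e^{-n/2}>0$. Fix such an outcome. By Lemma 5, $F$ is $1$-Lipschitz.

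Since $alg$ is deterministic, Proposition 6 shows by induction that it makes the same first $T$ queries against the oracle of $F$ as in the procedure. By Propositions 6 and 7, each of these queries satisfies $F(x)-F(x^\star)\ge4\epsilon-2\zeta>\epsilon$. ∎

### 3.4 Reduction of the optimization procedure to a Matrix–Vector Game with a Table

The following game describes the information available during one period.

---

**Game 2: Matrix–Vector Game with a Table**

*Parameters:* a subspace $V\subseteq\mathbb R^n$ of dimension at least $n/2$, integers $M$ and $R$, a finite alphabet $\Sigma$, a finite set of hints $\mathcal H$, and a tolerance $\xi$.

Before the game, the player assigns a list of $R$ table addresses to each hint.

1. A matrix $A\in\mathbb R^{n\times n}$ with independent $\mathcal N(0,1/n)$ entries is sampled.
2. As functions of $A$, the player prepares an $M$-bit message and a table with entries in $\Sigma$.
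3. A uniform unit vector $v\in V$ is sampled, independently of $A$.
4. A helper who sees both $A$ and $v$ chooses a hint.
5. The player outputs $(Y,Z)\in\mathbb R^n\times\mathbb R^n$. The output may depend only on $v$, the message, the hint, and the $R$ table entries listed by the hint.

The output is *winning for $(A,v)$* if
$$\|P_VY\|\le2,\qquad\langle Y,v\rangle\ge\tfrac12,\qquad\|Z-AY\|_\infty\le\xi/\sqrt n .\tag{14}$$

---

Strategies are deterministic and measurable. We now show that breaking a period wins this game.

**Proposition 9.** *Let $alg$ use $M$ bits. Fix a period $(k,i)$, and condition on all the vectors that precede $v_{k,i}$. There is a strategy for Game 2 with*
$$V=V_i,\qquad R=3m,\qquad\Sigma=\mathbb G^{2n+1},\qquad|\mathcal H|\le d^{10m},$$
*and with $\xi$ as in Section 3.1, whose winning probability is at least the conditional probability that $\|A\|\le3$ and period $(k,i)$ is broken.*

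**Proof.** Under the conditioning, $\bar y_k$ and $V_i$ are fixed, and $\dim V_i\ge n/2$. The matrix $A$ keeps its Gaussian law. The vector $v=v_{k,i}$ is uniform on the unit sphere of $V_i$ and independent of $A$. The run before the period is a function of $A$. Put $t_0=(i-1)m$.

*Message and table.* The message is the state of $alg$ at the start of the period. The table holds the following items, one per cell:

- each rounded piece that is in the list at the start of the period;
- each rounded query $\hat x_s$ of phase $k$, for $1\le s\le t_0$;
- the vector $[A\bar y_k]$, which determines $\hat x_0$.

Barrier pieces are labeled by a row and a sign. Tangent pieces and queries are labeled by their step. Each label has a fixed address, and unused space is filled with zeros. By (2), there are at most $d^3$ labels.

*Hint.* The helper runs the period. For each of its $m$ steps, the hint records whether the step is admissible, and the label of the returned piece. The hint also records the set $J$ of indices $s\le t_0$ used in the corrections of the period. By Lemma 4, $J$ can be written as a list of length $2m$, padded with the admissible index $0$. The number of possible hints is at most
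$$(2d^3)^m(d^3)^{2m}\le d^{10m}.$$
The addresses assigned to a hint are those of the returned pieces that predate the period, and those of $\hat x_s$ for $s\in J$. There are at most $3m$ of them.

*Replay.* We show by induction over the steps that the player can reproduce the period. The player starts with the state of $alg$ and with $\tau=v$. At step $t$, the current state determines $x_t$, $\hat x_t$ and $u_t$. Together with the admissibility bit, these determine which of the three cases applies.

At an informative step, the player runs the correction loop with $s$ restricted to
$$J\cup\{s:\ t_0<s<t,\ s\text{ admissible}\}.$$
The player knows $\hat x_s$ for every index in this set. All these indices are admissible, and the set contains every index that the true loop selects. Both loops select the least index satisfying (8). They therefore make the same corrections and stop at the same time.

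The player thus obtains $\tau_t$, and the new piece if there is one. The returned piece has either been read from the table or been built during the replay, and the hint identifies it. The player evaluates it at $x_t$ and updates the state of $alg$. This completes the induction.

*Output.* At the first informative step $t$ with $\langle\tau_t,v\rangle<1/2$, the player outputs
$$(Y,Z)=\frac1{2\rho_k}\sum_{(s,t')}(\hat x_s-\hat x_{t'}).$$
The sum runs over all corrections made so far in the period, with multiplicity. If there is no such step, or if the input does not allow a replay, the player outputs zero.

Suppose that the period is broken and $\|A\|\le3$. By the update rule, $\tau_t=v-P_iY$. Hence
$$\|P_iY\|\le2,\qquad\langle Y,v\rangle=1-\langle\tau_t,v\rangle>\tfrac12 .$$
The sum has at most $m^2$ terms, and every point in it satisfies (6). Using $100m^2\le d^2$, $1/\rho_k\le d^{K-1/2}$ and (2), we obtain
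$$\|Z-AY\|_\infty\le\frac{100m^2\lambda_0}{\rho_k}\le\lambda_0d^{K+3/2}\le\frac\xi{\sqrt n}.$$
So the output is winning. ∎

### 3.5 Lower bound for the Matrix–Vector Game with a Table

Put $\kappa=e^{-n/1024}$. We first consider a player with no information about $A$. The probability bound below is small enough to allow a union bound over all messages and cell contents.

**Lemma 10.** *Let $0<\xi\le1/5$, and let $\Psi$ be a fixed measurable map from the unit sphere of $V$ to $\mathbb R^n\times\mathbb R^n$. Define*
$$\pi(A)=\mathbb P_v\big(\Psi(v)\text{ is winning for }(A,v)\big).$$
*Then $\mathbb P_A(\pi(A)>2\kappa)\le(5\xi)^{n^2/512}$.*

**Proof.** Let $r=\lceil n/512\rceil$. Draw independent uniform unit vectors $v^1,\dots,v^r$ in $V$, independently of $A$. Write
$$(Y^l,Z^l)=\Psi(v^l),\qquad U_l=\operatorname{Span}(P_VY^1,\dots,P_VY^{l-1}).$$
Let $\mathcal G$ be the event that, for every $l\le r$, the pair $(Y^l,Z^l)$ is winning for $(A,v^l)$ and $\|P_{U_l}v^l\|\le1/8$. We bound $\mathbb P(\mathcal G)$ from below and from above.

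Since $\dim U_l\le n/512$ and $\dim V\ge n/2$, Lemma 12 gives
$$\mathbb P\big(\|P_{U_l}v^l\|>1/8\ \big|\ A,v^1,\dots,v^{l-1}\big)\le2^{n/1024}e^{-n/512}\le\kappa .$$
If $\pi(A)>2\kappa$, each of the $r$ successive requirements therefore holds with conditional probability at least $\kappa$. Thus
$$\mathbb P(\mathcal G)\ge\kappa^r\,\mathbb P_A(\pi(A)>2\kappa).\tag{15}$$

On $\mathcal G$, decompose $P_VY^l$ along $U_l$ and its orthogonal complement. By (14),
$$\tfrac12\le\langle P_VY^l,v^l\rangle\le2\cdot\tfrac18+\operatorname{dist}(P_VY^l,U_l).$$
Projections do not increase distances, so
$$\operatorname{dist}\big(Y^l,\operatorname{Span}(Y^1,\dots,Y^{l-1})\big)\ge\tfrac14\qquad(l\le r).\tag{16}$$

Condition (16) depends only on $v^1,\dots,v^r$. Fix vectors for which it holds; this also fixes all the pairs $(Y^l,Z^l)$. For a row $a_j$ of $A$, the conditional law of $\langle a_j,Y^l\rangle$ given $\langle a_j,Y^1\rangle,\dots,\langle a_j,Y^{l-1}\rangle$ is Gaussian with standard deviation at least $1/(4\sqrt n)$. It lies within $\xi/\sqrt n$ of $Z^l_j$ with probability at most $8\xi/\sqrt{2\pi}\le4\xi$. The rows are independent, so $\mathbb P(\mathcal G)\le(4\xi)^{nr}$.

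Combining this with (15) gives
$$\mathbb P_A(\pi(A)>2\kappa)\le\big(4e^{1/1024}\xi\big)^{nr}\le(5\xi)^{n^2/512}.\qquad∎$$

**Proposition 11.** *For $0<\xi\le1/5$, every strategy wins Game 2 with probability at most*
$$|\mathcal H|\Big(2^M|\Sigma|^R(5\xi)^{n^2/512}+2\kappa\Big).$$

**Proof.** Call a triple consisting of a message, a hint and $R$ table entries a *view*. There are at most $2^M|\mathcal H||\Sigma|^R$ views. Each view $\eta$ defines a fixed map $\Psi_\eta:v\mapsto(Y,Z)$. Let $\pi_\eta(A)$ be the corresponding quantity in Lemma 10. By a union bound, $\pi_\eta(A)\le2\kappa$ holds for all views simultaneously, except with probability at most
$$2^M|\mathcal H||\Sigma|^R(5\xi)^{n^2/512}.$$

Fix a matrix $A$ for which it holds. This fixes the message and the table. The helper can then produce at most $|\mathcal H|$ views, and this set of views does not depend on $v$. The probability over $v$ that one of them gives a winning output is at most $2\kappa|\mathcal H|$. ∎

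It remains to check the parameters.

**Proof of Theorem 1.** Let $alg$ use $M\le2^{-15}n^2\log(1/\epsilon)$ bits, and take the parameters of Proposition 9. We have $|\mathbb G|\le3/\epsilon^2\le\epsilon^{-3}$, so $|\Sigma|\le\epsilon^{-7n}$. For large $d$,
$$2^M\le\epsilon^{-n^2/2^{15}},\qquad|\Sigma|^{R}\le\epsilon^{-21nm}\le\epsilon^{-n^2/2^{15}},\qquad5\xi\le\epsilon^{1/16}.$$
It follows that
$$2^M|\Sigma|^R(5\xi)^{n^2/512}\le\epsilon^{\,n^2/2^{13}-n^2/2^{14}}=\epsilon^{n^2/2^{14}}\le\kappa .$$
By the choice of $m$, we also have $|\mathcal H|\le d^{10m}\le e^{n/2048}$.

By Propositions 9 and 11, the probability that $\|A\|\le3$ and a given period is broken is at most $3\kappa|\mathcal H|\le3e^{-n/2048}$. There are $KN\le d^2$ periods, so the hypothesis of Proposition 8 holds for large $d$.

Hence there is a $1$-Lipschitz convex function on which none of the first $T$ queries of $alg$ is an $\epsilon$-minimizer. By (1) and $n\ge d/3$, the theorem holds for a sufficiently small universal constant $c$. ∎

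## 4 Memory-constrained feasibility problem

A sublevel set of the function constructed above is a hard feasibility instance.

**Proof of Corollary 2.** Consider a deterministic feasibility algorithm with $M\le2^{-15}n^2\log(1/\epsilon)$ bits. Regard it as a first-order algorithm that ignores function values and treats each subgradient as a separating vector. The proof of Theorem 1 shows that Proposition 8 applies to it. Take $F$ and $x^\star$ from that proposition, and set
$$Q=\{x\in B_d:\ F(x)\le F(x^\star)+\epsilon\}.$$
This set is convex. It contains the ball of radius $\epsilon$ around $x^\star$, because $F$ is $1$-Lipschitz and $\|x^\star\|\le1/2$.

If $x\in B_d\setminus Q$ and $g$ is the subgradient returned at $x$, then
$$\langle g,x-x'\rangle\ge F(x)-F(x')>0\qquad\text{for all }x'\in Q.$$
These subgradients thus define a separation oracle for $Q$. By Proposition 8, the first $T$ queries made against this oracle all lie outside $Q$. ∎

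## A Concentration bounds

**Lemma 12.** *Let $\theta$ be uniform on the unit sphere of a $D$-dimensional Euclidean space, and let $U$ be a fixed subspace of dimension $r$. For every $a>0$,*
$$\mathbb P(\|P_U\theta\|\ge a)\le2^{r/2}e^{-Da^2/4}.$$

**Proof.** Write a standard Gaussian vector as $g=\|g\|\theta$, where $\|g\|$ is independent of $\theta$ and $\mathbb E\|g\|^2=D$. Jensen's inequality, applied conditionally on $\theta$, gives
$$\mathbb E\,e^{D\|P_U\theta\|^2/4}\le\mathbb E\,e^{\|P_Ug\|^2/4}=2^{r/2}.$$
The claim follows from Markov's inequality. ∎

**Lemma 13 ([7, Theorem II.13]).** *If $A\in\mathbb R^{n\times n}$ has independent $\mathcal N(0,1/n)$ entries, then $\mathbb P(\|A\|>2+a)\le e^{-na^2/2}$ for every $a>0$. In particular, $\mathbb P(\|A\|>3)\le e^{-n/2}$.*
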